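# Higher-Order Orthogonal Learning from Outcome Noise: Treatment Effects Below the Smoothness Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

With an $\alpha$-smooth propensity score and a $\beta$-smooth outcome regression in $p$ dimensions, root-$N$ estimation of the average treatment effect (ATE) in the unrestricted model requires $\alpha+\beta\ge p/2$. We determine how this barrier moves when the outcome noise is additive and independent of treatment and covariates. The answer depends on the noise through one index $\kappa\in[0,2]$. This index is $2$ for finite Fisher information, $1$ for uniform or exponential noise, and $0$ for noise with an atom. For $\beta<p/2$ and a sufficiently smooth covariate density, the minimax exponent is

$$\rho=\min\Big\{\frac12,\ \frac{\alpha+\beta}{p+2\alpha+2\beta}\Big(2+\frac{(2-\kappa)\beta}{p+\kappa\beta}\Big)\Big\}.$$

Our estimator does not know the noise law, while our lower bound holds even when that law is known. For $\kappa<2$, root-$N$ inference is possible when $2(\alpha+\beta)(p+2\beta)>p(p+\kappa\beta)$, and impossible when the inequality is reversed.

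## 1. Introduction

Estimating a treatment effect from observational data involves two nuisance functions, the outcome regression and the propensity score. The bias of double/debiased machine learning (DML) is bounded by the product of their errors (Chernozhukov et al., 2018). This cannot be improved if only the sizes of the errors are known (Jin & Syrgkanis, 2025). Under Hölder smoothness, higher-order influence functions do better and give root-$N$ estimators down to $\alpha+\beta=p/2$ (Robins et al., 2008, 2017). Robins et al. (2009) prove that nothing goes further in the unrestricted model.

Independent noise offers a possible way past such limits. In the partially linear model, Mackey et al. (2018) and Jin et al. (2025) build higher-order orthogonal scores from independent non-Gaussian treatment noise. Huang, Leung, Yan and Wu (2021) seek the same gain for discrete treatments in a fully nonlinear model. They assume that both the treatment residual and the outcome noise are independent of the covariates.

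For a discrete treatment, the first assumption excludes confounding. The conditional law of $1_{\{D=d^i\}}-\pi^i(Z)$ determines $\pi^i(Z)\in(0,1)$, so independence makes the propensity score constant. The second assumption places no restriction on the propensity score. It leaves a basic question: does independent outcome noise make the ATE easier to estimate, and by how much?

We answer this question at the level of minimax exponents. Section 2 describes earlier work and the model. Section 3 defines the noise index and the orthogonal condition. Section 4 states the results and the algorithm, and Section 5 gives examples. The proofs are in the Appendix.

### 1.1. Contributions

1. We find the minimax exponent for each noise law that has an index. When $\alpha+\beta<p/2$, it is strictly better than the exponent of Robins et al. exactly when $\kappa<2$. Non-Gaussianity alone does not improve it.
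2. We construct an orthogonal score of any order for the outcome residual. It is learned from estimated residuals, and its variance tends to zero polynomially.
3. We obtain asymptotically normal estimators in a region where $\alpha+\beta<p/2$. Their influence function contains no inverse propensity weight.
4. We prove a matching lower bound that applies even when the noise has no density. The main device is a random regression function that gives each observed outcome finite Fisher information of the correct order.

## 2. Background

### 2.1. Notational Conventions

We observe $N$ independent copies of $(Y,D,Z)$, where $D\in\{d^1,\dots,d^n\}$, $n\ge2$, and $Z\in[0,1]^p$ has density $f$. The propensity score is $\pi^i(Z)=\mathbb P(D=d^i\mid Z)$. The Hölder ball of order $t$ and fixed radius $L\ge4n$ is $\mathcal H(t)$.

The constant $C$ may change between lines. We write $x\lessapprox y$ for $x\le N^{o(1)}y$, and "w.h.p." for "with probability tending to one". Both are uniform over the model, with the noise law and tuning constants held fixed.

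### 2.2. Related Works

The closest results are those of Robins et al. (2009, 2017). For a mean with binary outcomes missing at random, they obtain the exponent

$$\min\Big\{\frac12,\ \frac{2\alpha+2\beta}{p+2\alpha+2\beta}\Big\},\tag{1}$$

provided the covariate density of the treated group is smooth enough. We use their parametrization and a density condition of the same kind. Rough densities slow estimation in related problems (Aronow & Lopatto, 2026; Hou & Li, 2026). Our multiresolution correction adapts the truncations of Kerkyacharian & Picard (1996) and Robins et al. (2008, 2017).

Singular noise permits fast estimation of a location (Ibragimov & Has'minskii, 1981). One-sided errors permit fast estimation of a regression function (Jirak et al., 2014) and of its integral against a known weight (Reiß & Selk, 2017). For the ATE the weight is unknown, and its roughness creates the barrier studied here. Kim (2026) derives the ATE efficiency bound under independent errors, with a parametric mean and finite Fisher information.

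Our score uses three existing ideas. Smoothed scores estimated from data appear in Stone (1975) and Gupta et al. (2023). Higher derivatives of a density are used for orthogonalization by Bonhomme et al. (2024). Jin et al. (2025) show that calibrating on estimated residuals can preserve higher-order accuracy.

### 2.3. Model Setup

On the event $D=d^i$,

$$Y=g^i(Z)+\xi^i,\qquad \xi^i\perp\!\!\!\perp(D,Z),\qquad \mathbb E\xi^i=0,\qquad \mathbb E(\xi^i)^2<\infty.\tag{2}$$

The noise law may differ between treatments. The targets are $\theta^i=\mathbb E g^i(Z)$ and the ATEs $\theta^i-\theta^j$.

Fix $i$ and drop the superscript. Let $F$ be the law of $\xi$, let $T=1_{\{D=d^i\}}$, and let $w=\pi f$. The class $\mathcal P(F)$ consists of the distributions satisfying (2) with

$$g\in\mathcal H(\beta),\qquad \pi\in\mathcal H(\alpha),\qquad w\in\mathcal H(\lambda),\qquad \pi,w\ge1/L.$$

Throughout, $\lambda\ge\alpha>0$ and $0<\beta<p/2$. This range of $\beta$ covers every case in which (1) is below $1/2$. The choice $\lambda=\alpha$ says that $f$ and $\pi$ are both $\alpha$-smooth. We abbreviate

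$$a=\alpha/p,\qquad b=\beta/p,\qquad c=\lambda/p,\qquad s=a+b.$$

## 3. Noise Index and Higher-Order Orthogonal Condition

Let $\Lambda_h$ be the centered Cauchy density of scale $h$, and put $q_h=\Lambda_h*F$. Two versions of Fisher information at resolution $h$ are

$$I(h)=\int\frac{(q_h')^2}{q_h},\qquad J(h)=\sup_{\phi\in C_b^1}\frac{(\mathbb E\phi'(\xi))^2}{\mathbb E\phi(\xi)^2+h^2\,\mathbb E\phi'(\xi)^2},$$

with $0/0=0$. Both are finite for every $F$, and $J(h)\le h^{-2}$.

**Definition 1 (Noise Index).** The law $F$ has index $\kappa\in[0,2]$ if $I(h)$ and $J(h)$ both equal $h^{\kappa-2+o(1)}$ as $h\downarrow0$.

Section 5 computes the index of standard families.

**Definition 2 (Higher-Order Orthogonal Condition).** A function $\psi$ is $k$th-order orthogonal for a random variable $R$ if

$$\mathbb E\psi(R)=0,\qquad \mathbb E\psi'(R)=1,\qquad \mathbb E\psi^{(r)}(R)=0\quad(2\le r\le k).\tag{3}$$

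To interpret this, take $R=\xi$ and form the pseudo-outcome $g(Z)+\psi(Y-g(Z))$ of a treated individual. Its conditional mean is $g(Z)$. Its first $k$ derivatives in the nuisance value $g(Z)$ have conditional mean zero, which is orthogonality in the sense of Mackey et al. (2018). The identity function satisfies (3), with variance $\operatorname{Var}\xi$. When $\kappa<2$, much smaller variance is possible.

## 4. Theoretical Results

We first construct the score, from a bandwidth $h$ and two independent samples of residuals $R$. Let $\hat q(x)$ be the mean of $\Lambda_h(x-R)$ over the first sample, and set

$$\phi_r=h^r\hat q^{(r)}/\hat q,\qquad \chi_r=\Lambda_h*\phi_r,\qquad \psi=v_0+\sum_{r=1}^kv_r\chi_r.\tag{4}$$

Choose $v_0,\dots,v_k$ to solve the linear system (3) under the empirical law of the second sample. If the system is singular, put $\psi=0$.

**Theorem 1.** *Let $F$ have index $\kappa<2$. Fix $\eta>0$ and $k\ge1/\eta$, and let $h\to0$ with $h\ge N^{-1/(2+\kappa)}$. Suppose each sample contains $N^{1+o(1)}$ independent copies of $R=\xi+\Delta$, where $\Delta$ is independent of $\xi$ and $|\Delta|\le\tau\le ChN^{-\eta}$.*

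*Write $\Psi(t)=\int\psi(x+t)\,dF(x)$. There is a deterministic $\sigma=h^{1-\kappa/2}N^{o(1)}$ such that w.h.p., uniformly over the law of $\Delta$, every $|t|\le\tau$ satisfies*

$$|\Psi(t)-\Psi(0)-t|\le\frac{\sigma}{\sqrt N},\qquad \int\psi(x+t)^2dF(x)\le\sigma^2,\qquad |\Psi(0)|\le\tau+\frac\sigma{\sqrt N}.$$

Thus $\psi$ preserves the regression error up to a constant, while removing most of the noise. A better regression fit allows a smaller $h$, which in turn gives a better fit. Define

$$y_*=\frac1{1+\kappa b},\quad \gamma=(2-\kappa)by_*,\quad \rho_*=\frac{s(2+\gamma)}{1+2s},\quad \rho=\min\{\tfrac12,\rho_*\},\quad X=\frac\rho s.\tag{5}$$

The iteration ends with regression error near $N^{-by_*}$ and noise variance near $N^{-\gamma}$. Comparing individuals within $K$ small cubes then has bias $K^{-s}$ and variance $N^{-\gamma}K/N^2$. Balancing these gives $\rho_*$.

To estimate $w$ without loss we assume

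$$c>b\,\max\{X-1,\ 1-y_*/X\}.\tag{6}$$

Since $X<2$, this holds whenever $\lambda\ge\beta$. In particular, it is automatic when $\alpha\ge\beta$.

**Regression fits.** The dyadic partition of level $j$ has $K_j=2^{jp}$ cubes. To *fit at resolution $y$*, take the least $j$ with $K_j\ge N^y$ and divide a fold of data into $\lceil\log^2N\rceil$ equal groups. In each group and cube, fit a polynomial of degree $\lfloor\beta\rfloor$ to the treated responses by least squares, with the cube rescaled to $[0,1]^p$. Then take the median of each coefficient across groups.

**The correction.** Suppose $\hat g$ is a fit of level $j_0$, and let $U=\psi(Y-\hat g(Z))$. Let $j_1$ be the least level $j\ge j_0$ with $K_j\ge N^{X+\eta}$. Let $\hat w$ be a histogram estimate of $w$ on about $\sqrt N$ cubes, clipped to $[1/L,L]$. Put $M=\lceil5p/\min(\lambda,1)\rceil$.

Let $\Pi_j$ be the orthogonal projection in $L^2(dz)$ onto level-$j$ piecewise polynomials of degree at most $\lceil\alpha\rceil+\lceil\beta\rceil+\lceil\lambda\rceil$. Put $Q_0=\Pi_0$ and $Q_j=\Pi_j-\Pi_{j-1}$. Put $Q^\circ_{j_0}=\Pi_{j_0}$ and $Q_j^\circ=Q_j$ for $j>j_0$. Identifying operators with their kernels, define

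$$\begin{aligned}\hat u_j(z)&=\widehat{\mathbb E}[TUQ_j^\circ(z,Z)],\qquad \hat f_j(z)=\widehat{\mathbb E}[Q_j(z,Z)],\\ \hat e_j^{\,l}(z)&=1_{\{j=0\}}\hat w(z)-\widehat{\mathbb E}[TQ_j(z,Z)],\qquad l=1,\dots,M.\end{aligned}$$

Here $\widehat{\mathbb E}$ is a sample mean, and $\hat w,\hat u,\hat f,\hat e^1,\dots,\hat e^M$ use separate folds. The correction is

$$\hat S=\sum_{m=0}^M\ \sum_{j,j',i_1,\dots,i_m}\int\frac{\hat u_j\,\hat f_{j'}\prod_{l=1}^m\hat e^{\,l}_{i_l}}{\hat w^{m+1}}\,dz.\tag{7}$$

The inner sum runs over $j_0\le j\le j_1$ and $0\le j',i_l\le j_1$ satisfying

$$\beta j+\alpha j'+\lambda(i_1+\dots+i_m)\le(\alpha+\beta)j_1.\tag{8}$$

**Algorithm 1.** Each fit and auxiliary sample uses a fresh fold of size $\lfloor N/\log N\rfloor$. The number of folds does not grow with $N$.

1. **Input:** the data, $\alpha,\beta,\lambda,\kappa$, and a small $\eta>0$. Put $y_f=y_*-4\eta$.
2. If $\kappa=2$, fit $\hat g$ to $Y$ at resolution $y_f$, put $\psi(x)=x$, and go to Step 6.
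3. Take $y\in(\frac12-\eta,\frac12]$ with $y_f-y\in\eta\mathbb Z$. Fit $\hat g$ to $Y$ at resolution $y$.
4. Compute $\psi$ by (4) from treated residuals $Y-\hat g(Z)$, with $h=N^{-by+\eta}$ and $k=\lceil1/\eta\rceil$.
5. If $y<y_f$, increase $y$ by $\eta$, fit a new $\hat g$ at resolution $y$ to the responses $\hat g(Z)+\psi(Y-\hat g(Z))$, and return to Step 4.
6. Compute $\hat S$. Taking means over all remaining observations, **return**

$$\hat\theta=\widehat{\mathbb E}\,\hat g(Z)+\hat S+\frac{\widehat{\mathbb E}[T(Y-\hat g(Z)-U)]}{\widehat{\mathbb E}\,T}.\tag{9}$$

The algorithm uses $F$ only through $\kappa$. Section 8 shows that $\kappa$ can be estimated too.

**Theorem 2.** *Let $F$ have index $\kappa$ and assume (6). For every $\epsilon>0$ and all sufficiently small $\eta$,*

$$\sup_{P\in\mathcal P(F)}P\big(|\hat\theta-\theta|>N^{-\rho+\epsilon}\big)\to0.$$

*If also $\kappa<2$ and $\rho_*>1/2$, then for all sufficiently small $\eta$, uniformly over $\mathcal P(F)$,*

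$$\hat\theta-\theta=\frac1N\sum_{m=1}^N\Big\{g(Z_m)-\theta+\frac{T_m\xi_m}{\mathbb P(T=1)}\Big\}+o_P(N^{-1/2}).\tag{10}$$

The limiting variance in (10) is $\operatorname{Var}g(Z)+\operatorname{Var}\xi/\mathbb E\pi(Z)$. The usual DML variance is $\operatorname{Var}g(Z)+\operatorname{Var}\xi\cdot\mathbb E[1/\pi(Z)]$, which is at least as large by Jensen's inequality. The saving equals the one Kim (2026) finds for finitely supported covariates, in the limit of infinite Fisher information.

**Theorem 3.** *Let $F$ have index $\kappa$. For every $\epsilon>0$,*

$$\liminf_{N\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P(F)}P\big(|\tilde\theta-\theta|>N^{-\rho-\epsilon}\big)\ge\frac12.$$

*The infimum is over all estimators, including those that know $F$. Condition (6) is not required.*

**Corollary 4.** *Let treatments $d^i$ and $d^j$ both satisfy the model with $\lambda=\alpha$, and let (6) hold for both indices $\kappa^i,\kappa^j$. The minimax exponent of $\theta^i-\theta^j$ is $\rho$, evaluated at $\kappa=\max(\kappa^i,\kappa^j)$. If $\kappa<2$ and*

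$$2(\alpha+\beta)(p+2\beta)>p(p+\kappa\beta),\tag{11}$$

*then the ATE has a root-$N$ asymptotically linear estimator. If the opposite strict inequality holds, no estimator is uniformly root-$N$ consistent.*

Inserting a faster regression fit into the DML product bound would not give this result. Even without noise, $g$ cannot be estimated faster than $N^{-b}$, and $\pi$ cannot be estimated faster than $N^{-a/(1+2a)}$. The product of these rates is slower than $N^{-1/2}$ whenever $\alpha+\beta<p/2$.

## 5. Examples

**Proposition 5.** *(i) Every law with an atom has index $0$.*

*(ii) Let $F$ have a density that is positive and locally absolutely continuous on an open interval, and zero outside it. Suppose its Fisher information is finite away from the finite endpoints. Near each finite endpoint $x_0$, suppose the density is $|x-x_0|^{\kappa(x_0)-1}$ times a function that is positive and $C^1$ up to $x_0$. Then the index is the minimum of $2$ and the numbers $\kappa(x_0)$.*

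When $\alpha=\beta=\lambda$, condition (11) becomes

$$\frac\beta p>\frac{\sqrt{(4-\kappa)^2+32}-(4-\kappa)}{16}.$$

*Table 1. Thresholds and exponents for centered noise with $\alpha=\beta=\lambda$.*

| Noise | $\kappa$ | Threshold for $\beta/p$ | $\rho$ when $\beta=1,\ p=5$ |
|---|---|---|---|
| Gaussian, logistic, Laplace | $2$ | $0.250$ | $4/9$ |
| Gamma with shape $3/2$ | $3/2$ | $0.230$ | $6/13$ |
| Uniform, exponential, truncated Gaussian | $1$ | $0.213$ | $13/27$ |
| $\chi^2_1$ | $1/2$ | $0.197$ | $1/2$ |
| Any law with an atom | $0$ | $0.183$ | $1/2$ |

The last row includes noiseless outcomes. Hence some smoothness barrier remains even when the noise is removed entirely.

## 6. Conclusion

Below the classical smoothness barrier, independent outcome noise with an index improves the ATE exponent exactly when its Fisher information diverges polynomially. We have determined the improvement and attained it without knowing the noise law.

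Our bounds do not determine factors of order $N^{o(1)}$, or whether root-$N$ estimation is possible at equality in (11). When (6) fails we claim only the lower bound. The algorithm takes the smoothness orders as given and is designed to establish the rate; we make no claim about its performance in small samples.

# Appendix

## 7. Proofs

Auxiliary symbols are local to each subsection.

### 7.1. Proof of Theorem 1

The Cauchy densities satisfy $\Lambda_h*\Lambda_{h'}=\Lambda_{h+h'}$ and

$$|\Lambda_h^{(r)}|\le C_rh^{-r}\Lambda_h,\qquad \Lambda_h(x+t)\le2(1+t^2/h^2)\Lambda_h(x).\tag{12}$$

Both inequalities pass to $q_h$ and $\hat q$. Write $\|u\|_h^2=\int u^2/q_h$. Cauchy–Schwarz inside the convolution gives

$$\|G*u\|_{h+h'}\le A\|u\|_h\qquad\text{whenever }|G|\le A\Lambda_{h'}.\tag{13}$$

The next lemma shows that the derivatives of $q_h$ are far from linearly dependent. This is why any fixed order of orthogonality leaves the variance exponent unchanged.

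**Lemma 6.** *If $F$ has index $\kappa<2$ and $k$ is fixed, all eigenvalues of*

$$\Gamma_h=\Big(\int h^{j+r}q_h^{(j)}q_h^{(r)}/q_h\Big)_{1\le j,r\le k}$$

*equal $h^{\kappa+o(1)}$.*

*Proof.* Put $e_r(h)=h^r\|q_h^{(r)}\|_h$. Since $q_h^{(r)}=\Lambda_{h/2}^{(r-1)}*q_{h/2}'$, inequalities (12) and (13) give $e_r(h)\le Ch\sqrt{I(h/2)}=h^{\kappa/2+o(1)}$. This bounds the largest eigenvalue.

*Each derivative is large.* By definition, $e_1(h)=h^{\kappa/2+o(1)}$. Let $2\le r\le k$. Fix $\delta\in(0,1)$, and set $A=h^{-\delta}$ and $H=Ah$. Choose an even smooth kernel $\varrho$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k$. Put $\varrho_H=H^{-1}\varrho(\cdot/H)$, $\ell=q_h'/q_h$ and $\chi=\varrho_H*\ell$. Then

$$\chi(x)=\int\varrho_H'(t)\log\frac{q_h(x-t)}{q_h(x)}\,dt,$$

and the same formula with $\varrho_H''$ gives $\chi'$.

For $|t|\le H$, the number $v=\sqrt{q_h(x-t)/q_h(x)}$ is at least $1/(2A)$ by (12). Hence $|\log v|\le C(\log A)|v-1|$. Also, since $(\sqrt{q_h})'=\ell\sqrt{q_h}/2$,

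$$q_h(x)(v-1)^2\le H\int_{x-H}^{x+H}\ell^2q_h.$$

Integrating over $x$ yields

$$\int(\chi^2+H^2\chi'^2)\,q_h\le C(\log A)^2I(h).$$

Apply the definition of $J(H)$ to $\Lambda_h*\chi$ and use Jensen's inequality:

$$\Big|\int\ell\,(\varrho_H*q_h')\Big|=\Big|\int\chi'q_h\Big|\le C(\log A)\sqrt{J(H)I(h)}=o(I(h)).$$

The last step uses $J(H)/I(h)=A^{\kappa-2}h^{o(1)}$ and $\kappa<2$. Because $\int\ell q_h'=I(h)$, Cauchy–Schwarz now gives $\|q_h'-\varrho_H*q_h'\|_h\ge\frac12\sqrt{I(h)}$ for small $h$.

By Taylor's formula and the vanishing moments, $q_h'-\varrho_H*q_h'$ is the convolution of $q_h^{(r)}$ with a signed measure on $[-H,H]$ of total variation at most $CH^{r-1}$. A translation by at most $H$ multiplies $\|\cdot\|_h$ by at most $2A$. Thus $e_r(h)\ge C^{-1}A^{-r}h\sqrt{I(h)}$. Since $\delta$ is arbitrary,

$$e_r(h)=h^{\kappa/2+o(1)}\qquad\text{for every fixed }r\ge1.\tag{14}$$

*The derivatives do not cancel.* Let $v\in\mathbb R^k$ be a unit vector. Fix $0<\delta<1/(6k^2)$, and put $A=h^{-\delta}$ and $h_j=hA^{3j}$ for $0\le j\le k^2$.

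Consider the $k$ numbers $|v_r|A^{-3jr}$. The ratio of any two nonzero ones lies in $[1/A,A]$ for at most one $j$. So for some $j$, the largest exceeds all others by a factor $A$. This largest number is at least $k^{-1/2}A^{-3k^3}$. By (13) and (14),

$$\begin{aligned}\Big\|\sum_rv_rh^rq_h^{(r)}\Big\|_h&\ge\Big\|\sum_rv_rh^rq_{h_j}^{(r)}\Big\|_{h_j}\\&\ge k^{-1/2}A^{-3k^3}\Big(\min_re_r(h_j)-\frac kA\max_re_r(h_j)\Big)\ge h^{\kappa/2+3k^3\delta+o(1)},\end{aligned}$$

uniformly in $v$. Letting $\delta\downarrow0$ bounds the smallest eigenvalue. ∎

**Estimating the derivatives.** Let $\bar q=\mathbb E\hat q=\mathbb E\,q_h(\cdot-\Delta)$. By (12) and (14), for $0\le r\le k$,

$$h^r\|\bar q^{(r)}-q_h^{(r)}\|_h\le C(\tau/h)e_{r+1}(h)\lessapprox N^{-\eta}h^{\kappa/2}.\tag{15}$$

Also $\operatorname{Var}(h^r\hat q^{(r)}(x))\lessapprox q_h(x)/(Nh)$, by (12) and $\Lambda_h\le1/h$.

Put $\phi_r^*=h^rq_h^{(r)}/q_h$. Both $\phi_r$ and $\phi_r^*$ are bounded by $C$, and

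$$(\phi_r-\phi_r^*)q_h=h^r(\hat q^{(r)}-q_h^{(r)})-\phi_r(\hat q-q_h).$$

Use this identity on $[-B,B]$ and boundedness outside it. Finite variance gives $\int_{|x|>B}q_h\le C(B^{-2}+h/B)$. Therefore

$$\mathbb E\int(\phi_r-\phi_r^*)^2q_h\lessapprox N^{-2\eta}h^\kappa+\frac B{Nh}+\frac1{B^2}+\frac hB.$$

With $B=\max\{(Nh)^{1/3},h\sqrt N\}$, the last three terms sum to at most $C\{(Nh)^{-2/3}+N^{-1/2}\}$. Since $h\ge N^{-1/(2+\kappa)}$, this is at most $Ch^\kappa N^{-(2-\kappa)/(6+3\kappa)}$. Markov's inequality gives some $\eta'\in(0,\eta)$ for which, w.h.p.,

$$\|\phi_r-\phi_r^*\|_{L^2(q_h)}\le N^{-\eta'}h^{\kappa/2},\qquad \|\phi_r\|_{L^2(q_h)}\lessapprox h^{\kappa/2}.\tag{16}$$

Condition on such a first sample. For $0\le j\le k+1$ and $|t|\le h$, Jensen's inequality and (12) give

$$\mathbb E\big[h^j\chi_r^{(j)}(\xi+t)\big]^2\le C\int\phi_r^2q_h\lessapprox h^\kappa.\tag{17}$$

**Solving the system.** Let $\hat A_{jr}$ be the second-sample mean of $h^j\chi_r^{(j)}(R)$. Its expectation is $A_{jr}=(-1)^j\int\phi_rh^j\bar q^{(j)}$. By (17), w.h.p.

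$$|\hat A_{jr}-A_{jr}|\lessapprox h^{\kappa/2}N^{-1/2}\le h^\kappa N^{-1/4}\qquad(0\le j\le k).\tag{18}$$

For $j\ge1$, (15) and (16) give $|A_{jr}-(-1)^j(\Gamma_h)_{jr}|\lessapprox N^{-\eta'}h^\kappa$. By Lemma 6, the matrix $\hat A=(\hat A_{jr})_{1\le j,r\le k}$ is therefore invertible, with $\|\hat A^{-1}\|\lessapprox h^{-\kappa}$.

The vector $v=(v_1,\dots,v_k)$ solves $\hat Av=(h,0,\dots,0)^\top$, so $\|v\|\lessapprox h^{1-\kappa}$. The intercept is $v_0=-\sum_r\hat A_{0r}v_r$, so $|v_0|\lessapprox h^{1-\kappa/2}$. The second-moment bound of the theorem follows from (17).

**Linearity.** Put $\Omega(t)=\Psi(t)-t$ and $m_j=\sup_{|t|\le\tau}h^j|\Omega^{(j)}(t)|$. For $1\le j\le k$, we have $h^j\mathbb E\,\Omega^{(j)}(\Delta)=((A-\hat A)v)_j$. The mean value theorem and (18) give

$$m_j\le h^{1-\kappa/2}N^{-1/2+o(1)}+(2\tau/h)\,m_{j+1}.$$

By (17), $m_{k+1}\lessapprox h^{1-\kappa/2}$. Since $(\tau/h)^k\le C/N$, descending from $j=k$ yields $m_1\lessapprox h^{1-\kappa/2}N^{-1/2}$. This proves the first bound of the theorem.

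Finally, $|\mathbb E\Psi(\Delta)|=|\sum_r(A_{0r}-\hat A_{0r})v_r|\lessapprox h^{1-\kappa/2}N^{-1/2}$. Together with the first bound and $|\Delta|\le\tau$, this proves the third. ∎

### 7.2. Proof of Theorem 2

**Lemma 7.** *Suppose that, given $Z$ and $T=1$, a response has variance at most $\sigma^2$ and mean within $CK^{-b}$ of $g(Z)+c_0$, where $c_0$ is a constant. Then a fit on $K\le N^{1-\eta}$ cubes satisfies, w.h.p.,*

$$\|\hat g-g-c_0\|_\infty\le CK^{-b}+\sigma(K/N)^{1/2}N^{o(1)}.$$

*Proof.* A given group has on average $N^{1+o(1)}/K\to\infty$ treated points in a given cube. Since $w$ is bounded above and below, Chebyshev's inequality shows that, with probability at least $0.9$, the count exceeds half its mean and the normalized Gram matrix has eigenvalues bounded below.

On this event, compare the fitted coefficients with those of the Taylor polynomial of $g+c_0$. Their conditional bias is at most $CK^{-b}$, and their conditional variance is $\lessapprox\sigma^2K/N$. Each coefficient therefore meets the stated bound with probability at least $3/4$. By Hoeffding's inequality, its median fails with probability at most $\exp(-\log^2N/8)$. A union bound over cubes and coefficients finishes the proof. ∎

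**Step 1: the iteration.** Let $\kappa<2$. We claim that w.h.p., at each resolution $y$, the function $g-\hat g$ is within $CN^{-by}$ of a constant. For the first fit this follows from Lemma 7, because $(1+2b)y<1$.

Suppose the claim holds at $y$. Adding a constant to all residuals does not change the values $\psi(R)$, so we may take the constant to be zero. Also $h\ge N^{-by_*}\ge N^{-1/(2+\kappa)}$, because $b<1/2$. Hence Theorem 1 applies conditionally on earlier folds.

The new responses have mean $g$ plus a constant, up to $N^{-1/2+o(1)}$. Their variance is at most $\sigma^2\lessapprox N^{-(2-\kappa)(by-\eta)}$. A further fit occurs only if $y\le y_*-5\eta$, and it uses $K\asymp N^{y+\eta}$. Then

$$\frac{\sigma^2K/N}{K^{-2b}}\lessapprox N^{(1+\kappa b)y-1+(3-\kappa+2b)\eta}\le N^{-\eta}.$$

Lemma 7 proves the claim at $y+\eta$.

Apply Theorem 1 to the final fit and absorb $\Psi(0)$ into the constant. Redefine $\tau=K_{j_0}^{-b}$ and $\sigma^2=N^{-\gamma+7\eta}$. W.h.p. there is a constant $c_0$ such that $\Delta=g-\hat g-c_0$ satisfies

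$$\begin{gathered}\|\Delta\|_\infty\le C\tau,\qquad \mathbb E[U^2\mid Z,T=1]\le\sigma^2,\\ \mathbb E[U\mid Z,T=1]=\Delta(Z)+r(Z),\qquad \|r\|_\infty\le\sigma N^{-1/2}.\end{gathered}\tag{19}$$

When $\kappa=2$, Lemma 7 gives (19) directly, with $c_0=0$ and $r=0$.

Bernstein's inequality gives $\|\hat w-w\|_\infty\le N^{-1/M}$ w.h.p. From now on, condition on $\hat g,\psi,\hat w$ with these properties.

**Step 2: approximation.** Write $K_{j_0}=N^{y_0}$ and $K=K_{j_1}=N^{X'}$. Then $y_0=y_f+o(1)$ and $X'=\max(y_f,X+\eta)+o(1)$. Since (6) is strict, small $\eta$ and large $N$ ensure

$$b(X'-y_0)\le cX',\qquad b(X'-1)\le c,\qquad y_0\le1,\qquad X'\le2.\tag{20}$$

The first inequality implies $\tau K_j^{-c}\le K_j^{-b}$ for $j_0\le j\le j_1$.

Put $u=\Delta w$ and $B=1/\pi$. Both $B$ and $f=Bw$ have bounded $\alpha$-Hölder norms, and the operators $\Pi_j$ are uniformly bounded on $L^\infty$. For $j\ge j_0$, the function $\Delta$ is within $CK_j^{-b}$ of a level-$j$ piecewise polynomial of degree at most $\lceil\beta\rceil$ and size $O(\tau)$. Multiplying Taylor approximations gives, for $j_0\le j\le j_1$,

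$$\|u-\Pi_ju\|_\infty\le CK_j^{-b},\qquad \|\Delta B-\Pi_j(\Delta B)\|_\infty\le C(K_j^{-b}+\tau K_j^{-a}).\tag{21}$$

Let a tilde denote projection by $\Pi_{j_1}$. For large $N$, $\tilde w$ is bounded below, and direct expansion gives

$$\frac{\tilde u\tilde f}{\tilde w}-\Delta f=\frac{(\tilde u-\Delta\tilde w)(\tilde f-B\tilde w)}{\tilde w}+B(\tilde u-u)+\Delta(\tilde f-f)-\Delta B(\tilde w-w).$$

The first term is $O(K^{-b}K^{-a})$. In the integrals of the other three, orthogonality lets us subtract the projections of $B$, $\Delta$ and $\Delta B$. By (21), $c\ge a$ and $\tau K^{-c}\le K^{-b}$, each integral is $O(K^{-s})$.

Since $\|\hat w-\tilde w\|_\infty\le CN^{-1/M}$, a geometric expansion of $1/\tilde w$ now gives

$$\int\Delta f=\sum_{m=0}^M\int\frac{\tilde u\tilde f(\hat w-\tilde w)^m}{\hat w^{m+1}}+O(K^{-s}+N^{-1}).\tag{22}$$

**Step 3: bias.** If $r=0$ and restriction (8) is removed, $\mathbb E\hat S$ equals the sum in (22). The means of the factors in (7) are then bounded by $CK_j^{-b}$, $CK_{j'}^{-a}$ and $CK_{i_l}^{-c}$. So each term violating (8) is $O(K^{-s})$. Restoring $r$ changes each term by $O(\sigma N^{-1/2})$. There are $O(\log^{M+2}N)$ terms, and hence

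$$\Big|\mathbb E\hat S-\int\Delta f\Big|\lessapprox K^{-s}+\sigma N^{-1/2}+N^{-1}.\tag{23}$$

**Step 4: variance.** Fix a term of (7) and divide its first factor by $\sigma$. Its factors are independent random functions with bounded means. A factor $H$ of level $j$ satisfies

$$|\operatorname{Cov}(H(z),H(z'))|\lessapprox N^{-1}\big(1+K_j\,1\{z,z'\text{ share a cube of level }(j-1)_+\}\big).$$

Expand the covariance of the product into means and covariances, and integrate over $(z,z')$. Every summand contains at least one covariance. A product of the indicators integrates to at most $C$ divided by the largest $K_j$ involved.

Write $N^y,N^{y'},N^{x_1},\dots,N^{x_m}$ for the numbers of cubes of the factors, in the order of (7). Let $\bar x$ be the largest of these exponents. The variance of the original term is then $\lessapprox\sigma^2N^{-1+V}$, where

$$V=(y-1)_++(y'-1)_++\sum_l(x_l-1)_+-(\bar x-1)_+.$$

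We claim that $V\le(X'-1)_+$. This is clear if $\bar x\le1$. Otherwise put $\vartheta=1-1/\bar x$, so that $(x-1)_+\le\vartheta x$ on $[0,\bar x]$. Restriction (8) and $a\le c$ give $y'+\sum_lx_l\le X'+(b/c)(X'-y)$. Thus

$$V\le(y-1)_++\vartheta X'+\vartheta(b/c)(X'-y)-(\bar x-1).$$

The right side is convex in $y\in[y_0,\bar x]$, so it suffices to check the endpoints using (20). At $y=y_0$ it is at most

$$2\vartheta X'-(\bar x-1)=X'-1+(X'-\bar x)(\bar x-2)/\bar x\le X'-1.$$

At $y=\bar x$ it is at most $\vartheta X'+(X'-\bar x)/\bar x=X'-1$. This proves the claim.

Summing standard deviations over the terms and using (23), we obtain w.h.p.

$$\Big|\hat S-\int\Delta f\Big|\lessapprox N^{-\rho-s\eta}+N^{-\{1+\gamma-(X-1)_+\}/2+4\eta}+N^{-1}.\tag{24}$$

If $\rho_*\le1/2$, then $X\ge1+\gamma$ and $(2+\gamma-X)/2=\rho$. If $\rho_*>1/2$, then $X<1+\gamma$. In both cases (24) is $\lessapprox N^{-\rho+4\eta}$. In the second case it is $o(N^{-1/2})$, provided $\gamma>0$ and $\eta$ is small.

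**Step 5: the final average.** Since $\theta=\mathbb E\hat g(Z)+c_0+\int\Delta f$, equation (9) gives

$$\hat\theta-\theta=(\widehat{\mathbb E}-\mathbb E)g+\frac{\widehat{\mathbb E}[T\xi]}{\widehat{\mathbb E}T}+\Big(\hat S-\int\Delta f\Big)-(\widehat{\mathbb E}-\mathbb E)\Delta+\frac{\widehat{\mathbb E}[T(\Delta-U)]}{\widehat{\mathbb E}T}.$$

The first two terms are $O_P(N^{-1/2})$. By (19), the last two are $O_P((\tau+\sigma)N^{-1/2})$. This proves the rate when $4\eta<\epsilon$.

If $\kappa<2$, take $7\eta<\gamma$, so that $\sigma\to0$. The final average uses $N(1-o(1))$ observations, and (10) follows when $\rho_*>1/2$. ∎

### 7.3. Proof of Theorem 3

Suppose first that $\rho_*>1/2$. Take $g(z)=z_1$, $\pi=1/2$, and $f(z)=1+t(z_1-\frac12)$ with $t\in\{0,N^{-1/2}/\log N\}$. The total variation distance between the two sample laws tends to zero, and the targets differ by $N^{-1/2}/(12\log N)$. This proves the claim in that case.

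From now on assume $\rho_*\le1/2$, so that $X=(2+\gamma)/(1+2s)\ge1$. We use correlated small bumps, as in Robins et al. (2009). Irregular noise could reveal these bumps, so we hide them under a random function with components at many scales.

Identify $[0,1]^p$ with the torus, equipped with the supremum distance. Let $B$ be smooth, supported in $(-1,1)^p$, equal to one on $[-\frac12,\frac12]^p$, and of integral zero. With $\delta=(\log N)^{-2}$, define

$$\mu(z)=\delta\sum_{j=2}^{\lceil4\log_2N\rceil}2^{-j\beta}\sum_{x\in\{0,\dots,2^j-1\}^p}G_{j,x}\,B(2^jz-x).$$

Here the bumps are periodized and the $G_{j,x}$ are independent standard normal variables.

**Lemma 8.** *Take between $N/4$ and $N$ independent uniform points $\mathbf Z=(Z_m)$, and put $\Xi_m=\mu(Z_m)+\xi_m$. Let $\mathcal E$ be the event that all pairwise distances are at least $N^{-3}$. There are random variables $S_m$ such that, on $\mathcal E$ and for every $\Phi\in C_b^1$,*

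$$\mathbb E[\partial_m\Phi(\Xi)\mid\mathbf Z]=\mathbb E[S_m\Phi(\Xi)\mid\mathbf Z].$$

*They satisfy $\mathbb E[1_{\mathcal E}S_m^2]\lessapprox N^\gamma$.*

*Proof. Partial integration by parts in the noise.* Put $\tau=N^{-by_*}$, $J=J(\tau)=N^{\gamma+o(1)}$, and $\varpi=\tau^2J\le1$. Note that $N\varpi=N^{y_*+o(1)}$.

Give $L^2(F)\times L^2(F)$ the squared norm $\mathbb E\phi_0^2+\tau^2\mathbb E\phi_1^2$. On the closure of $\{(\phi,\phi'):\phi\in C_b^1\}$, the functional $(\phi_0,\phi_1)\mapsto\mathbb E\phi_1$ has squared norm $J$. Write its Riesz representer as $(\ell,\zeta/\tau^2)$. Then

$$\mathbb E[(1-\zeta)\phi']=\mathbb E[\ell\phi],\quad \mathbb E\ell=0,\quad \mathbb E\ell^2\le J,\quad \mathbb E\zeta=\varpi,\quad \mathbb E\zeta^2\le\varpi.\tag{25}$$

The second equality comes from $\phi=1$. The equality $\mathbb E\zeta=\varpi$ comes from evaluating the functional at its representer.

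*Integration by parts in $\mu$.* Condition on $\mathbf Z\in\mathcal E$. Label the point of interest $0$, and order the others by their distances $r_1\le r_2\le\cdots$ from it. Let $k=\lfloor1/\varpi\rfloor$, which is $o(N)$.

For $1\le t\le k+1$, take the least $j$ with $2^{1-j}\le r_t$. Some bump $B_t$ of this level equals one at $Z_0$ and vanishes at distances $r_t$ and beyond. Let $W_t$ be its normal coefficient divided by $\delta2^{-j\beta}$. Then $\mathbb EW_t^2\lessapprox r_t^{-2\beta}$. For any integrable function $H$ of the $\xi_m$, Gaussian integration by parts gives

$$\mathbb E\Big[H\Big(\partial_0\Phi+\sum_{1\le l<t}B_t(Z_l)\,\partial_l\Phi\Big)\Big]=\mathbb E[HW_t\Phi].\tag{26}$$

*Combining the two.* Write $\ell_l=\ell(\xi_l)$ and $\zeta_l=\zeta(\xi_l)$ for $0\le l\le k$, and set $\zeta_{k+1}=1$. Let $A_t=\prod_{1\le l<t}(1-\zeta_l)$, and let $A_{t,l}$ be this product with factor $l$ omitted. Telescoping gives $\sum_{t=1}^{k+1}\zeta_tA_t=1$. By (25),

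$$\mathbb E\,\partial_0\Phi=\mathbb E[\ell_0\Phi]+\sum_{t=1}^{k+1}\mathbb E[\zeta_0\zeta_tA_t\,\partial_0\Phi].$$

Apply (26) to term $t$. Each resulting derivative $\partial_l\Phi$ carries the factor $1-\zeta_l$, so (25) removes it. The required identity therefore holds with

$$S_0=\ell_0+\zeta_0\sum_{t=1}^{k+1}\zeta_tV_t,\qquad V_t=A_tW_t-\sum_{1\le l<t}B_t(Z_l)\,\ell_lA_{t,l}.$$

*The second moment.* By (25), $\mathbb E(1-\zeta)^2\le1$ and $(\mathbb E[\ell(1-\zeta)])^2\le J\varpi$. Independence and $k\varpi\le1$ give

$$\mathbb EV_t^2\le\mathbb EW_t^2+C(kJ+k^2J\varpi)\lessapprox r_t^{-2\beta}+\tau^{-2}.$$

The variable $V_t$ depends only on the normal coefficients and on $\xi_1,\dots,\xi_{t-1}$. Hence the variables $(\zeta_t-\varpi)V_t$, $t\le k$, are orthogonal. Bounding $\varpi\sum_{t\le k}V_t$ by Cauchy–Schwarz, we get

$$\mathbb E\Big(\sum_{t=1}^{k+1}\zeta_tV_t\Big)^2\le6\varpi\sum_{t\le k}\mathbb EV_t^2+3\,\mathbb EV_{k+1}^2.\tag{27}$$

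Now average over $\mathbf Z$. The variable $(2r_t)^p$ is a $t$th uniform order statistic. Since $2b<1$, the beta integral gives $\mathbb Er_t^{-2\beta}\le C(N/t)^{2b}$. The average of (27) over $\mathcal E$ is thus $\lessapprox(N\varpi)^{2b}+\tau^{-2}\lessapprox\tau^{-2}$.

Finally, $\zeta_0$ is independent of the sum in (27). Hence $\mathbb E[1_{\mathcal E}S_0^2]\lessapprox J+\varpi\tau^{-2}=2J$. ∎

**The priors.** Fix $\eta>0$ with $s\eta<\epsilon$, and take a dyadic partition into $K\asymp N^{X+\eta}$ cubes $Q$. Let $\phi$ be a nonzero smooth function supported inside the unit cube, with $|\phi|\le1$ and $\int\phi=0$. Let $\phi_Q$ be its rescaled copy on $Q$, with the same height.

Let $(A_Q,A_Q')$ be independent pairs of standard normal variables with correlation $t\in[0,\frac12]$, independent of $\mu$. Define

$$\omega=\delta K^{-a}\sum_Q\sin(A_Q)\phi_Q,\qquad f=1+\frac\omega2,\qquad \pi=\frac1{2+\omega},\qquad g=\mu+\delta K^{-b}\sum_QA_Q'\phi_Q.$$

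Then $w=1/2$. The treated covariates are uniform, and the untreated covariates have density $1+\omega$. Assign untreated individuals uniformly to the other treatments, with regression functions zero. Their treatments and outcomes then carry no further information.

W.h.p. all normal coefficients are $O(\sqrt{\log N})$. Each of the $O(\log N)$ scales then contributes $O(\delta\sqrt{\log N})$ to the $\beta$-Hölder norm of $g$. The $\alpha$-Hölder norm of $\omega$ is $O(\delta)$. Each prior therefore lies in $\mathcal P(F)$ with probability tending to one.

**Separation.** All bumps integrate to zero, so

$$\theta=\frac12\int\mu\omega+\frac{\delta^2K^{-s}\|\phi\|_2^2}{2}\cdot\frac1K\sum_QA_Q'\sin A_Q.$$

The variables $\sin A_Q$ are independent and centered, and $\sup_z\mathbb E\mu(z)^2\le C\delta^2$. So the first term has second moment at most $C\delta^4K^{-2a-1}=o(\delta^4K^{-2s})$. Also $\mathbb E[A_Q'\sin A_Q]=te^{-1/2}$. For a constant $c_1>0$, it follows that

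$$\theta=(c_1t+o_P(1))\,\delta^2K^{-s}.\tag{28}$$

**Indistinguishability.** Condition on the indicators $T_m$ and on the treated covariates. Their law does not depend on the parameters. W.h.p. there are at least $N/4$ treated points and $\mathcal E$ holds. Since $K\ge N$, w.h.p. no cube contains more than $\log N$ treated points. Work on these events.

Let $\Phi$ be a smooth, compactly supported function of the treated outcomes and the untreated covariates, with $|\Phi|\le1$. The derivative of a standard bivariate normal density in its correlation equals its mixed second derivative (Price, 1958). Integrating by parts gives

$$\frac d{dt}\mathbb E_t\Phi=\sum_Q\mathbb E_t\big[\partial_{A_Q}\partial_{A_Q'}\mathbb E(\Phi\mid A,A')\big]=\mathbb E_t\Big[\Phi\sum_QL_QM_Q\Big],$$

where

$$L_Q=\delta K^{-a}\cos(A_Q)\sum_{m:T_m=0}\frac{\phi_Q(Z_m)}{1+\omega(Z_m)},\qquad M_Q=\delta K^{-b}\sum_{m:T_m=1}\phi_Q(Z_m)S_m.$$

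The factor $L_Q$ comes from differentiating the density of the untreated covariates. The factor $M_Q$ comes from Lemma 8.

Given $A$, the $L_Q$ are centered and uncorrelated, because the $\phi_Q$ have zero integrals and disjoint supports. They satisfy $\mathbb EL_Q^2\le2NK^{-1-2a}$. The family $(M_Q)$ depends only on the coefficients of $\mu$ and the treated noise, so it is independent of $(L_Q)$. By Cauchy–Schwarz,

$$\Big|\frac d{dt}\mathbb E_t\Phi\Big|^2\le\sum_Q\mathbb EL_Q^2\,\mathbb EM_Q^2\le2NK^{-1-2s}(\log N)\sum_{m:T_m=1}\mathbb ES_m^2.$$

The right side depends on neither $t$ nor $\Phi$. By Lemma 8, its average over the conditioning variables, on the events above, is

$$\lessapprox N^{2+\gamma}K^{-1-2s}\asymp N^{-\eta(1+2s)}.$$

Such functions $\Phi$ determine total variation distance. Hence the distance between the mixture laws of the data at $t=0$ and $t=1/2$ tends to zero.

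By (28), their targets are separated by order $\delta^2N^{-\rho-s\eta}$, which is much larger than $N^{-\rho-\epsilon}$. Thresholding an estimator halfway between the two values gives a test. The two error probabilities of any test sum to at least $1-o(1)$, which proves the theorem. ∎

### 7.4. Proof of Corollary 4

The exponent $\rho$ is nonincreasing in $\kappa$. Applying Theorem 2 to both treatments gives the upper bound and the linear expansion.

For the lower bound, use Section 7.3 for the treatment with the larger index, with the other regression functions zero. Since $\lambda=\alpha$ and $L\ge4n$, the other treatment also satisfies the model, and its target is zero.

Finally, $\rho_*>1/2$ is equivalent to $2s(1+\gamma)>1$. Since $1+\gamma=(1+2b)/(1+\kappa b)$, this is (11). ∎

### 7.5. Proof of Proposition 5

Testing the definition of $J(h)$ with $\Lambda_h*(q_h'/q_h)$ and using (12) shows that $I(h)\le CJ(h)$. By (13), $I(h)\ge I(1)>0$ for $h\le1$. It suffices to bound $I$ below and $J$ above.

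(i) Suppose $F$ has mass $m>0$ at $x_0$. Dominated convergence gives $hq_h(x_0+hx)\to m\Lambda_1(x)$ and $h^2q_h'(x_0+hx)\to m\Lambda_1'(x)$. By Fatou's lemma, $\liminf h^2I(h)>0$. The bound $J(h)\le h^{-2}$ finishes this case.

(ii) Let $q$ be the density and $\kappa$ the stated minimum. Choose a cutoff $\chi$ that vanishes within $h$ of the finite endpoints, equals one beyond $2h$, and has $|\chi'|\le2/h$. Then $\mathbb E\phi'=-\int\phi\,(\chi q)'+\mathbb E[(1-\chi)\phi']$. Cauchy–Schwarz gives

$$J(h)\le\int\frac{((\chi q)')^2}q+h^{-2}\,\mathbb E(1-\chi)^2\le Ch^{\kappa-2}\log(1/h).$$

This settles $\kappa=2$. Otherwise, reflect if necessary so that the minimum is attained at a left endpoint $x_0$. On $[x_0-2h,x_0-h]$, all of $F$ contributes positively to $q_h'$. The mass in $[x_0,x_0+h]$ alone gives $q_h'\ge h^{\kappa-2}/C$ there, while $q_h\le Ch^{\kappa-1}$. Integrating over this interval yields $I(h)\ge h^{\kappa-2}/C$. ∎

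## 8. Discussion of the Estimator (9)

### 8.1. Unknown noise index

Using fresh folds, fit $\hat g$ to $Y$ at resolution $1/2$. By Lemma 7, its error is $O(N^{-b/2})$ w.h.p. Form $\hat q$ from its treated residuals with $h=N^{-b/8}$, and set

$$\hat\kappa=\frac{\log\int(h\hat q')^2/\hat q}{\log h}.$$

For $r=0,1$, the $L^1$ bias of $h^r\hat q^{(r)}$ as an estimate of $h^rq_h^{(r)}$ is $O(N^{-b/2}/h)=O(h^3)$. By the variance bound in Section 7.1, its expected $L^1$ fluctuation is $\lessapprox\sqrt{B/(Nh)}+1/B$ for any $B\ge1$. Taking $B=(Nh)^{1/3}$ makes this $o(h^3)$.

The map $(x,y)\mapsto x^2/y$ is Lipschitz on the cone $|x|\le Cy$. Hence, by (12),

$$\int(h\hat q')^2/\hat q=h^2I(h)+O_P(h^3).$$

Since $I(h)\ge I(1)$, it follows that $\hat\kappa\to\kappa$ in probability, uniformly over $\mathcal P(F)$.

Run Algorithm 1 with $\kappa'=\eta\lceil\hat\kappa/\eta\rceil+\eta$, clipped to $[0,2]$. This takes finitely many values, and w.h.p. $\kappa\le\kappa'\le\kappa+3\eta$.

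If $\kappa'<2$, the bandwidths remain in the range of Theorem 1, and $h^{2-\kappa}\le h^{2-\kappa'}$. If $\kappa'=2$, only finite variance is used. So Section 7.2 applies with $\kappa'$ in place of $\kappa$. The quantities in (5) are continuous in $\kappa$, and (6) and (11) are strict. Both conclusions of Theorem 2 therefore hold for all sufficiently small $\eta$.

### 8.2. Confidence intervals

On the observations used in (9), compute the sample variance of $\hat g(Z)$. Add the sample variance of the treated residuals $Y-\hat g(Z)$ divided by $\widehat{\mathbb E}T$. By (19), $\hat g-g$ is uniformly close to a constant, so this sum consistently estimates the limiting variance in (10). Under the conditions of (10), Wald intervals are therefore asymptotically valid at each $P\in\mathcal P(F)$ for which that variance is positive.
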